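# Online Set Cover with Happiness Rules: Independent Rounding Characterizes Polylogarithmic Competitiveness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online Algorithms, Competitive Analysis, Online Set Cover, Happiness Cost, Randomized Rounding, Private Information Retrieval.

**Abstract:** In Online Set Cover with Happiness Costs, a client is happy when one provider serves its whole request. We determine which other notions of happiness admit a polylogarithmic competitive ratio. A notion of happiness is an arbitrary class of monotone rules on finite sets of roles. Each request selects a rule and, in any way it likes, gives each provider at most one role. The *rounding gap* of the class is the factor by which a convex combination of happy sets must be scaled up before independent sampling from it yields a happy set. We consider randomized algorithms with unlimited computation against an oblivious adversary, and let $N$ bound the numbers of providers and requests. We prove that a class admits a polylogarithmic competitive ratio if and only if its rounding gap is polylogarithmic, and that the two exponents of $\log N$ differ by at most 2. Thus, whenever any algorithm is polylogarithmically competitive, so is the independent rounding of a fractional solution. If minimal happy sets have bounded size, the ratio is either $O(\log^2 N)$ or $\exp(\Omega(\sqrt{\log N}))$, with nothing in between. The lower bounds need no complexity assumption. They use private information retrieval and low-degree polynomials to stop an online algorithm from correlating its purchases.

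## 1 INTRODUCTION

The *Set Cover* problem asks for a cheapest family of subsets that covers a given universe. Its online version (Alon et al., 2009) is the starting point of a large literature, much of which follows one recipe: maintain a fractional solution and round it at random (Buchbinder and Naor, 2009). A randomized online algorithm is *$r$-competitive* if, on every request sequence fixed in advance, its expected cost is at most $r$ times the optimal offline cost $Opt$. We place no limit on running time.

(Markarian, 2021) applied this recipe to clients who care about how they are served.

**Definition 1.** *(Online Set Cover with Happiness Costs or OSC-HC (Markarian, 2021)) Subsets of a universe are offered at known costs. Each step brings a request of up to $k$ new elements and a happiness cost. The algorithm must cover the request at once with purchased subsets. It is charged the happiness cost unless one of them contains the entire request. The objective is the sum of purchases and charges.*

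That paper closes by proposing the study of other perspectives on client satisfaction. A client might accept two providers, ask for compatible providers, or prefer many providers from one company. Which perspectives can be served competitively? When the recipe fails, can another method succeed? We ask these questions for all perspectives at once.

**Definition 2.** *(Online Set Cover with Happiness Rules or OSC-HR) A* rule *consists of a finite set of* roles *and a nonempty family of* happy *sets of roles, closed under taking supersets. A* perspective *$\mathcal F$ is any class of rules. An instance has $m$ providers with known costs $w_i>0$, and $T$ requests that arrive one at a time. Request $t$ specifies a rule $f_t\in\mathcal F$, a partial map $\pi_t$ from providers to the roles of $f_t$, and a happiness cost $h_t\in(0,\infty]$. The algorithm may then purchase providers irrevocably. If the set $S$ of all providers purchased so far has an unhappy image $\pi_t(S)$, it pays $h_t$. The objective is the sum of purchases and payments.*

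We assume that requests with $h_t=\infty$ can be made happy. We write $\rho_{\mathcal F}(N)$ for the infimum of the competitive ratios achievable on instances with $m,T\le N$. The *width* of a rule is the largest size of a minimal happy set.

OSC-HC uses a single rule, with one role that must be played. Each element is a request of infinite happiness cost, in which the subsets containing the element play the role. In one further request, the role is played by the subsets containing all of the client's elements.

Our answer is in terms of a quantity that involves neither costs nor time.

**Definition 3.** *(Rounding Gap) For a nonnegative vector $x$ indexed by roles, $\mathrm{Sample}(x)$ is the random set containing each role $e$ independently with probability $1-\exp(-x_e)$. A* mixture *of a rule is a distribution over its happy sets $H$, and its* marginals *are $x_e=\Pr[e\in H]$. The* gap *of the mixture is the least $\gamma\ge1$ such that $\mathrm{Sample}(\gamma x)$ is happy with probability at least $1/2$. The* rounding gap *$\gamma_{\mathcal F}(N)$ is the supremum of the gaps of all mixtures of rules in $\mathcal F$ that have at most $N$ nonzero marginals.*

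**Results & Techniques.** Our main result (Theorem 2) is that, for every perspective $\mathcal F$,

$$\rho_{\mathcal F}(N)\text{ is polylogarithmic}\iff\gamma_{\mathcal F}(N)\text{ is polylogarithmic}.$$

In more detail, we prove the following.

– Independent rounding of a fractional solution is $O(\gamma_{\mathcal F}(m)\log m\log T)$-competitive (Theorem 1).

– If $\rho_{\mathcal F}(N)=O(\log^\beta N)$, then $\gamma_{\mathcal F}(N)\le(\log N)^{\beta+o(1)}$. The hypothesis is needed only for unit costs and infinite happiness costs (Theorem 2).

– If $\mathcal F$ has bounded width, then $\rho_{\mathcal F}(N)$ is either $O(\log^2N)$ or $\exp(\Omega(\sqrt{\log N}))$ (Theorem 3).

– Suppose that the optimum serves each request of $k$ elements with a fixed number $c\ge2$ of subsets. To be polylogarithmically competitive, an online algorithm needs $(1\pm o(1))\log k/\log\frac c{c-1}$ subsets per request (Corollary 2).

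The first item uses standard methods, and the difficulty lies in the converse. A large gap says only that one rounding procedure fails on one fractional point, whereas an online algorithm may correlate its purchases in any way. We show that an adversary can remove these correlations. The proof has three steps:

– We design a game in which the optimum fills $s$ seats with a common value, while most values held by a cheap online algorithm occur in one seat only.

– We attach an independent random happy set to each value. The algorithm then holds an independent sample and a small correlated remainder.

– We apply the same algorithm to the remainder, repeatedly, until nothing is left.

**Outline.** Section 2 reviews related work. Section 3 gives a fractional formulation, Section 4 the algorithm, and Section 5 its analysis. Section 6 proves the lower bounds and the characterization. Section 7 treats two concrete perspectives, and Section 8 discusses what remains open.

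## 2 RELATED WORK

(Alon et al., 2009) gave an $O(\log m\log T)$-competitive algorithm for Online Set Cover. (Korman, 2005) matched this bound for polynomial-time algorithms under a complexity assumption. (Levin, 2026) matched it unconditionally up to doubly logarithmic factors, so the loss of $\log^2N$ in Theorem 1 is essentially necessary. (Doron-Arad and Naor, 2026) proved an $\Omega(\sqrt m)$ lower bound when the number of requests is unrestricted. This is why $N$ must also bound $T$.

(Koufogiannakis and Young, 2013) studied arbitrary monotone constraints and obtained a ratio equal to the number of variables in a constraint. (Gupta and Levin, 2020) obtained a polylogarithmic ratio for submodular cover constraints with polynomially bounded integer values. Our algorithm follows their scheme of fractional covering, independent rounding and repair.

The closest lower bound is that of (Hoppenworth et al., 2026). They proved a bound of $\exp(\Omega(\sqrt{\log N}))$ for online Min-Rep, and through it for online Directed Steiner Network. In our terms, Min-Rep is one perspective of width two. For two seats, Lemma 7 below is essentially their construction, including its list-recovery argument. We extend it to more seats by nesting time scales. Theorem 2 needs a different construction, because it must handle as many seats as there are roles. We know of no earlier characterization of the constraint classes that admit a polylogarithmic ratio.

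Several other ideas are borrowed. Identity (1) is the two-server private information retrieval scheme of (Dvir and Gopi, 2016), in a simplified form; see also (Alon et al., 2025). The choice of finitely many requests in Lemma 4 is the Occam argument of (Blumer et al., 1987). The repeated shrinking in Lemma 6 resembles that of (Alweiss et al., 2021). The rounding gap is a relative of the correlation gap of (Agrawal et al., 2010). Turning every gap example into a hardness result is in the spirit of (Raghavendra, 2008), who did so for offline constraint satisfaction under the Unique Games Conjecture.

## 3 FRACTIONAL FORMULATION & SOLUTION MAPPING

In this section, we express a request as a linear program and map its solutions to mixtures.

**Sampling.** The union of independent copies of $\mathrm{Sample}(x)$ and $\mathrm{Sample}(y)$ is distributed as $\mathrm{Sample}(x+y)$. In particular, increasing $x$ can only increase the probability of being happy. Replacing the sets of a mixture by minimal happy subsets therefore cannot decrease its gap.

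If $\sum_ex_e\le s$, a *draw* from $x/s$ returns role $e$ with probability $x_e/s$, and returns nothing with the remaining probability. Let $Z$ be Poisson with mean $\gamma s$. The set of roles returned by $Z$ independent draws is distributed as $\mathrm{Sample}(\gamma x)$. By Chebyshev's inequality, $\Pr[Z<\gamma s/4]\le 16/(9\gamma s)$.

**Whenever a Request Arrives.** We ignore requests for which the empty set is happy. If $h_t$ is finite, we create a *dummy* $d_t$ of cost $h_t$, whose purchase stands for paying the happiness cost. The *items* of request $t$ are the providers and its dummy. Let $\mathcal H_t$ be the family of sets of items that contain $d_t$ or have a happy image under $\pi_t$.

Every item $i$ has a fractional value $v_i$, initially 0. The *flow* of the request is

$$\max\Big\{\sum_{H\in\mathcal H_t}\lambda_H\ :\ \lambda\ge0,\ \ \sum_{H\ni i}\lambda_H\le v_i\text{ for all items }i\Big\}.$$

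A *cut* is a vector $\kappa$ with entries in $[0,1]$ such that $\sum_{i\in H}\kappa_i\ge1$ for all $H\in\mathcal H_t$. By linear programming duality, the flow equals the minimum of $\sum_i\kappa_iv_i$ over all cuts. Capping the dual variables at 1 does not affect this minimum.

**Lemma 1.** *Suppose that the flow is at least 1, and that $d_t$ is absent or has value less than $1/2$. Then $f_t$ has a mixture with at most $m$ nonzero marginals, satisfying $x_e\le2\sum_{i:\pi_t(i)=e}v_i$ for all $e$.*

*Proof.* Scale a maximum flow to total weight 1. This gives a distribution on $\mathcal H_t$ that contains each item $i$ with probability at most $v_i$. Condition on the absence of $d_t$, which at most doubles these probabilities, and take images under $\pi_t$. At most $m$ roles occur, since each provider plays at most one. □

## 4 ONLINE ALGORITHM

Let $\gamma=\gamma_{\mathcal F}(m)$ and $J_t=\lceil2\log_2(t+1)\rceil$. Let $\eta_t$ be the least cost of an item of request $t$. At the start, each provider $i$ draws an independent exponential threshold $r_i$ of mean 1. The algorithm of (Markarian, 2021) uses one common threshold, but our estimates require independent ones.

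**Algorithm 1:** Online Algorithm for OSC-HR, on request $t$.

i. While the flow is less than 1, take a minimum cut $\kappa$ and update every item of the request:
$$v_i\leftarrow v_i+\frac{\eta_t\kappa_i}{w_i}\Big(v_i+\frac1{m+1}\Big).$$

ii. If $d_t$ exists and has value at least $1/2$, purchase $d_t$ and end the step.

iii. Purchase every provider with $r_i\le2\gamma J_tv_i$.

iv. If the request is still unhappy, purchase a cheapest member of $\mathcal H_t$.

**Feasibility.** The loop ends by Lemma 2 below. Steps ii and iv ensure that the request is either happy or paid for.

## 5 COMPETITIVE ANALYSIS

We bound the fractional cost first and the probability of a repair second.

**Lemma 2.** *Step i terminates, and at all times $\sum_iw_iv_i\le4\ln(3m+4)\cdot Opt$, where the sum includes dummies.*

*Proof.* When the flow is less than 1, the constraint of an item with $v_i\ge1$ is slack. Complementary slackness then gives $\kappa_i=0$. Hence only values below 1 are increased. Since $\eta_t\kappa_i/w_i\le1$, all values stay below 3.

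Let $S^*$ be an optimal solution, including the dummies of the requests it leaves unhappy. Put

$$\Phi=\sum_{i\in S^*}w_i\ln\big(1+(m+1)v_i\big)\le\ln(3m+4)\cdot Opt.$$

An iteration multiplies $1+(m+1)v_i$ by $1+\eta_t\kappa_i/w_i$. We have $\ln(1+z)\ge z/2$ on $[0,1]$, and $S^*$ contains a member of $\mathcal H_t$. So $\Phi$ grows by at least $\eta_t/2$. Meanwhile, the fractional cost grows by $\eta_t\sum_i\kappa_i(v_i+\frac1{m+1})\le2\eta_t$. Both claims follow. □

**Lemma 3.** *Step iv makes a purchase for request $t$ with probability at most $(t+1)^{-2}$.*

*Proof.* The values $v_i$ do not depend on the thresholds. Suppose that Step iii is reached, and let $x$ be given by Lemma 1. Different roles are played by disjoint sets of providers. So the providers with $r_i\le2\gamma J_tv_i$ supply the roles independently, and they supply role $e$ with probability at least $1-\exp(-\gamma J_tx_e)$. This dominates the union of $J_t$ independent copies of $\mathrm{Sample}(\gamma x)$. All of these copies are unhappy with probability at most $2^{-J_t}$. □

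Steps ii and iii together cost at most $2\gamma J_T\sum_iw_iv_i$ in expectation. Each purchase in Step iv costs at most $Opt$, and $\sum_{t\ge1}(t+1)^{-2}<1$. This proves the following.

**Theorem 1.** *For every perspective $\mathcal F$ and $m,T\ge2$, Algorithm 1 is $O(\gamma_{\mathcal F}(m)\log m\log T)$-competitive.*

## 6 LOWER BOUNDS

In this section, we show that a competitive algorithm forces a small rounding gap. We first define a game that makes no reference to rules.

**Definition 4.** *(Panel Game) A panel game has $s$ seats, a finite set $Y$ of values, finitely many providers with positive costs, a budget $B$, and a finitely supported distribution over finite sequences of panels. A* panel *$p$ is a partial map from providers to $[s]\times Y$. A pair in $\Lambda\subseteq[s]\times Y$ is* matched *if another pair in $\Lambda$ has the same value. The game is* $(L,\theta)$-separating *if the following hold.*

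*(P1) For every sequence in the support, there is a set $S^*$ of cost at most $B$ such that every panel $p$ of the sequence satisfies $p(S^*)\supseteq[s]\times\{y\}$ for some $y\in Y$.*

*(P2) Take any deterministic strategy that sees the panels one at a time, purchases providers after each, and never spends more than $LB$. With probability at least $1/2$, there is a panel $p$ such that the set $S$ owned after handling $p$ has an image $p(S)$ with at most $8Ls$ pairs, of which at most $\theta$ are matched.*

Throughout, $s\ge2$ and $L\ge2$ are integers. The *size* of a game is the maximum of its numbers of providers, values, and panels in a sequence.

**From Panels to Requests.** The next lemma applies a separating game to an arbitrary rule.

**Lemma 4.** *Fix an $(L,\theta)$-separating game, a rule $g$, and a set $R$ of its roles. Let $\mu$ be a distribution over sets of at most $s$ roles, with marginals $x$. There is a distribution over instances, using only the rule $g$ and infinite happiness costs, with the following properties.*

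*(a) The providers are those of the game and $|R|$ more of cost 1. There are $O(Ls^2\log(s|Y|))$ requests per panel.*

*(b) In each instance, some set of providers of cost at most $B+|R|$ plays, in every request, all roles of $R\cup H$ for some $H$ in the support of $\mu$.*

*(c) Suppose that some online algorithm has expected cost less than $LB/2$. Then there is a random set $C$ with $\Pr[e\in C]\le\theta x_e/s$ for all $e$, such that*
$$\Pr\big[R\cup\mathrm{Sample}(32Lx)\cup C\text{ is happy}\big]\ge1-\frac1{5s},$$
*where $C$ and the sample are independent.*

*Proof.* Define a random partial map $\psi$ from $[s]\times Y$ to roles. Independently for each $y\in Y$, draw $H_y$ from $\mu$ and place its roles in distinct seats uniformly at random. Let $\psi(j,y)$ be the role placed in seat $j$, if there is one. Each $\psi(j,y)$ is then a draw from $x/s$.

Call a set $\Lambda\subseteq[s]\times Y$ *weak* if $|\Lambda|\le8Ls$ and

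$$\Pr_\psi[R\cup\psi(\Lambda)\text{ is happy}]<1-\frac1{8s}.$$

There are at most $(s|Y|+1)^{8Ls}$ weak sets. Draw $M=\lceil64Ls^2\ln(s|Y|+1)\rceil$ independent maps. A given weak set is happy under all of them with probability less than $\exp(-M/(8s))$. By the union bound, we can fix maps $\psi_1,\dots,\psi_M$ in the support such that, for every weak $\Lambda$, some $R\cup\psi_r(\Lambda)$ is unhappy.

Draw a sequence of panels. Replace each panel $p$ by $M$ requests, with role maps $\psi_1\circ p,\dots,\psi_M\circ p$. For each role in $R$, add a provider of cost 1 that plays it in every request. This gives (a), and (P1) gives (b).

For (c), fix the coins of the algorithm so that its expected cost over the sequences remains below $LB/2$. It then makes every request happy, and it spends at most $LB$ with probability greater than $1/2$. Consider the strategy that copies its purchases of game providers, and stops forever if these would exceed $LB$. By (P2), on some sequence the strategy never stops and meets a panel $p$ as described there.

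Let $\Lambda=p(S)$ be the image after the $M$ requests of this panel. By monotonicity, $R\cup\psi_r(\Lambda)$ is happy for every $r$. Hence $\Lambda$ is not weak.

Split $\Lambda$ into its unmatched pairs $\Lambda_1$ and its matched pairs $\Lambda_2$. For a fresh random $\psi$, put $C=\psi(\Lambda_2)$. Since $|\Lambda_2|\le\theta$, we have $\Pr[e\in C]\le\theta x_e/s$. The values in $\Lambda_1$ are distinct and do not occur in $\Lambda_2$. So $\psi(\Lambda_1)$ consists of at most $8Ls$ independent draws from $x/s$, and it is independent of $C$.

Extend these draws to an infinite independent sequence and keep the first $Z$, where $Z$ is an independent Poisson variable of mean $32Ls$. The result is $\mathrm{Sample}(32Lx)$. It contains $\psi(\Lambda_1)$ except with probability $1/(18Ls)$. Finally, $\frac1{8s}+\frac1{18Ls}<\frac1{5s}$. □

**A Game from Matching Vectors.** We use the following theorem of (Grolmusz, 2000), in the form used by (Efremenko, 2012) and (Dvir and Gopi, 2016).

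*For every $K\ge3$, there are $d=\exp(O(\sqrt{\log K\log\log K}))$ and vectors $\mathbf u_t,\mathbf v_t\in\mathbb Z_6^d$, $t\in[K]$, with $\langle\mathbf u_t,\mathbf v_t\rangle=0$ and $\langle\mathbf u_i,\mathbf v_t\rangle\in\{1,3,4\}$ for $i\ne t$.*

These vectors are reduced modulo 2 or 3 as the context requires. For $z\in\mathbb Z_2^d$, put $\chi_i(z)=(-1)^{\langle\mathbf u_i,z\rangle}$. For $a\in\mathbb F_3^K$ and $(\alpha_0,\alpha')\in\mathbb F_3\times\mathbb F_3^d$, put

$$A_a(z)=\sum_{i=1}^Ka_i\chi_i(z)\,(1,\mathbf u_i)\in\mathbb F_3^{1+d},\qquad\varphi_t(\alpha_0,\alpha')=\alpha_0-\langle\alpha',\mathbf v_t\rangle.$$

Then, in $\mathbb F_3$,

$$\varphi_t(A_a(z))+\varphi_t(A_a(z+\mathbf v_t))=2a_t\chi_t(z).\tag1$$

Indeed, the $i$-th term on the left is

$$a_i\chi_i(z)\big(1-\langle\mathbf u_i,\mathbf v_t\rangle\big)\big(1+(-1)^{\langle\mathbf u_i,\mathbf v_t\rangle}\big).$$

The first bracket vanishes when the inner product is 1 or 4, and the second when it is 3. Only $i=t$ remains.

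**Lemma 5.** *There is an $(L,s/4)$-separating game with $s$ seats, unit costs, $B\ge s$, and size $(Ls)^{O(d)}$. Here $d=L^{o(1)}$ is the dimension above for $K=32L$.*

*Proof.* Let $\Delta=\lceil\log_3(64L^2s^2)\rceil$. By the Gilbert–Varshamov bound, there are words $\sigma_1,\dots,\sigma_s\in\{0,1\}^b$ with pairwise Hamming distance at least $\Delta$, where $b=O(\log(Ls))$.

The providers are the triples $(j,z',\alpha)$ with $j\in[s]$, $z'\in(\mathbb Z_2^d)^b$ and $\alpha\in(\mathbb F_3^{1+d})^b$. Let $Y=\mathbb F_3^b$ and $B=s2^{db}$. Draw independent uniform symbols $a_{t,r}\in\mathbb F_3$ for $t\in[K]$ and $r\in[b]$.

There are $K$ phases. Phase $t$ has one panel for each $z\in(\mathbb Z_2^d)^b$, in a fixed order. Provider $(j,z',\alpha)$ takes part in panel $(t,z)$ if $z'_r=z_r+\sigma_{j,r}\mathbf v_t$ for all $r$. It then has seat $j$ and the value $y$ given by

$$y_r=\begin{cases}\varphi_t(\alpha_r)&\text{if }\sigma_{j,r}=0,\\ 2a_{t,r}\chi_t(z_r)-\varphi_t(\alpha_r)&\text{if }\sigma_{j,r}=1.\end{cases}$$

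Each provider takes part in exactly one panel of each phase. The size bound is immediate.

For (P1), write $A_r$ for the map $A_a$ with $a=(a_{1,r},\dots,a_{K,r})$. For each $j$ and $z'$, purchase the provider with $\alpha_r=A_r(z'_r)$ for all $r$. This costs $B$. By (1), every seat of panel $(t,z)$ receives the value $(\varphi_t(A_r(z_r)))_{r\in[b]}$.

For (P2), fix a strategy. A provider taking part in panel $(t,z)$ is *old* if it was purchased before phase $t$, and *new* if it is purchased during phase $t$. At most $LB$ providers are ever purchased. Thus the average panel has at most $Ls$ old providers and at most $Ls/K=s/32$ new ones. In every run, therefore:

– fewer than a quarter of the panels have more than $4Ls$ old providers;

– fewer than a quarter of the panels have more than $s/8$ new providers.

Call a panel *unlucky* if it has at most $4Ls$ old providers, and two of them have different seats and equal values. The old providers of phase $t$ are determined by the symbols of earlier phases. Condition on these symbols, and take two old providers with seats $j\ne j'$. In each coordinate $r$ where $\sigma_j$ and $\sigma_{j'}$ differ, their values agree for exactly one choice of $a_{t,r}$. So they agree everywhere with probability at most $3^{-\Delta}$.

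A panel is thus unlucky with probability at most $(4Ls)^23^{-\Delta}\le1/4$. By Markov's inequality, with probability at least $1/2$, at most half of the panels are unlucky. In that case some panel has at most $4Ls$ old providers, has at most $s/8$ new ones, and is not unlucky.

The image $p(S)$ at this panel has at most $8Ls$ pairs. If a value occurs in $n\ge2$ of them, at most one of these pairs comes from an old provider. So at least $n/2$ of them come from new providers. Hence at most $s/4$ pairs are matched. □

**Removing the Remaining Correlation.** The algorithm may still correlate a quarter of the seats. However, the correlated part is independent of the rest, so we can treat it as a new and smaller mixture.

**Lemma 6.** *There is $N'=(Ls)^{O(d)}$, with $d$ as in Lemma 5, such that the following holds for every perspective $\mathcal F$. If $\rho_{\mathcal F}(N')<L/4$, then $\gamma_{\mathcal F}(s)\le64L$. The hypothesis is needed only for instances with unit costs and infinite happiness costs.*

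*Proof.* Let $N'$ bound the numbers of providers and requests that Lemma 4 produces from the game of Lemma 5 when $|R|\le s$. Fix a rule $f\in\mathcal F$ and a set $U$ of at most $s$ of its roles. We prove the following claim by induction on $j\ge0$.

*Let $R\subseteq U$, and let $\mu$ be a distribution over subsets $H\subseteq U$ for which $R\cup H$ is always happy. Suppose that its marginals are at most $y\in\mathbb R_{\ge0}^U$, where $\sum_ey_e<2^j$. Then $R\cup\mathrm{Sample}(64Ly)$ is unhappy with probability at most $2j/(5s)$.*

If $j=0$, the expected size of $H$ is less than 1. So the empty set is in the support of $\mu$, and $R$ is happy.

Let $j\ge1$, and apply Lemma 4 with $g=f$. By part (b), every instance has $Opt\le B+s\le2B$. By hypothesis, some algorithm then has expected cost less than $LB/2$. Part (c) gives a random set $C\subseteq U$ with marginals at most $y/4$. For an independent $I=\mathrm{Sample}(32Ly)$, the set $R\cup I\cup C$ is unhappy with probability at most $1/(5s)$.

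Call an outcome of $I$ *good* if $\Pr_C[R\cup I\cup C\text{ is happy}]\ge1/2$. By Markov's inequality, $I$ is good except with probability $2/(5s)$.

Fix a good $I$, and let $\mu'$ be the distribution of $C$ conditioned on $R\cup I\cup C$ being happy. Its marginals are at most $y/2$. Apply the induction hypothesis to $R\cup I$, $\mu'$ and $y/2$. For an independent $I'=\mathrm{Sample}(32Ly)$, the set $R\cup I\cup I'$ is unhappy with probability at most $2(j-1)/(5s)$. Since $I\cup I'$ is distributed as $\mathrm{Sample}(64Ly)$, the claim follows.

Now take any mixture of $f$ supported on $U$, with marginals $x$. Apply the claim with $R=\emptyset$, $y=x$ and $j=\lfloor\log_2s\rfloor+1\le s$. Then $\mathrm{Sample}(64Lx)$ is happy with probability at least $3/5$. □

We can now state the characterization.

**Theorem 2.** *For every perspective $\mathcal F$ and constant $\beta\ge0$:*

*(a) if $\gamma_{\mathcal F}(N)=O(\log^\beta N)$, then $\rho_{\mathcal F}(N)=O(\log^{\beta+2}N)$;*

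*(b) if $\rho_{\mathcal F}(N)=O(\log^\beta N)$, even just for unit costs and infinite happiness costs, then $\gamma_{\mathcal F}(N)\le(\log N)^{\beta+o(1)}$.*

*In particular, if any randomized online algorithm has a polylogarithmic competitive ratio for $\mathcal F$, then so does Algorithm 1.*

*Proof.* Part (a) follows from Theorem 1. For (b), fix $\varepsilon>0$, and take $s=N$ and $L=\lceil(\log N)^{\beta+\varepsilon}\rceil$ in Lemma 6. Then $d=(\log N)^{o(1)}$, so

$$\log N'=O(d\log(LN))=(\log N)^{1+o(1)}.$$

Hence $\rho_{\mathcal F}(N')\le(\log N)^{\beta+o(1)}<L/4$ for large $N$. Lemma 6 gives $\gamma_{\mathcal F}(N)\le64L$, and $\varepsilon$ was arbitrary. □

**A Game from Lines.** For few seats, we can allow a much larger $L$ and leave no pair matched. Each seat is renewed on its own time scale, so that its purchases are out of date from the viewpoint of all faster seats.

**Lemma 7.** *There is an $(L,0)$-separating game with $s$ seats and size $\exp(O(s\log^2(Ls)))$.*

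*Proof.* Put $\ell=8Ls$, $K=\ell^s$, $D=\lceil\log_2K\rceil$ and $W=32s\ell^2$. Let $\mathbb F$ be a field of order $Q$ with $W^2D<Q\le2W^2D$. Fix distinct points $z_0,\dots,z_{K-1}\in\{0,1\}^D$, and draw independent uniform symbols $a_0,\dots,a_{K-1}\in\mathbb F$.

The phases are $t=0,\dots,K-1$. Put $\tau_j=\ell^{j-1}$, and let $t_j$ be $t$ rounded down to a multiple of $\tau_j$. Thus $t=t_1\ge t_2\ge\dots\ge t_s$.

A *slot* of seat $j$ is a triple $(j,t',\omega)$, where $0\le t'<K$ is a multiple of $\tau_j$ and $\omega\in\mathbb F^D$. Each such slot has one provider of cost $\tau_j$ for every univariate polynomial $P$ of degree at most $D$. Let $Y=\mathbb F$ and $B=sKQ^D$.

Phase $t$ has one panel for each $\lambda\in\mathbb F\setminus\{0\}$ and $\xi\in\mathbb F^D$. In this panel, seat $j$ uses the slot $(j,t_j,(\xi-z_{t_j})/\lambda)$. A provider $P$ of that slot takes part if $P(0)=a_{t_j}$, and its value is $P(\lambda)$. The size bound follows from $D=O(s\log\ell)$ and $\log Q=O(\log\ell)$.

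For (P1), let $G$ be a multilinear polynomial with $G(z_t)=a_t$ for all $t$. In each slot $(j,t',\omega)$, purchase $P(X)=G(z_{t'}+X\omega)$. This costs $B$, and every seat of panel $(t,\lambda,\xi)$ receives the value $G(\xi)$.

For (P2), fix a strategy. Given a slot $(i,t',\omega)$ and $\lambda\ne0$, consider the slots used by the seats $j>i$ in panel $(t',\lambda,z_{t'}+\lambda\omega)$. Let $\mathrm{Old}(\lambda)$ be the set of all $P(\lambda)$, where $P$ was purchased in one of these slots before phase $t'$. If this set has more than $\ell$ members, replace it by the empty set. The sets $\mathrm{Old}(\lambda)$ depend only on $a_0,\dots,a_{t'-1}$.

Call a polynomial $P$ of degree at most $D$ *popular* for the slot $(i,t',\omega)$ if $P(\lambda)\in\mathrm{Old}(\lambda)$ for more than $(Q-1)/(16s\ell)$ choices of $\lambda$. There are fewer than $W$ popular polynomials. Otherwise, count the pairs $(\lambda,y)$ with $y\in\mathrm{Old}(\lambda)$. Two distinct polynomials agree in at most $D$ points, so inclusion–exclusion gives the contradiction

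$$\ell(Q-1)\ge\frac{W(Q-1)}{16s\ell}-\frac{W^2D}2\ge\Big(2\ell-\frac12\Big)(Q-1).$$

Now choose a uniformly random panel $(t,\lambda,\xi)$, independently of the symbols. The slot of seat $j$ is uniform among that seat's $KQ^D/\tau_j$ slots. Given this slot, $t$ is uniform among the $\tau_j$ phases that use it, and $\lambda$ is uniform. Let $m_j$ be the number of providers ever purchased in this slot. Then $\mathbb E[\sum_jm_j]\le LB/(KQ^D)=Ls$. Consider four events.

1. $\sum_jm_j>\ell$. This has probability at most $1/8$.

2. For some $j\ge2$, a purchase is made in the slot of seat $j$ during phases $t_{j-1},\dots,t_{j-1}+\tau_{j-1}-1$. Given the slot, this interval is uniform among $\ell$ disjoint intervals. The probability is at most $\mathbb E[\sum_jm_j]/\ell\le1/8$.

3. For some $i$, a polynomial that is popular for the slot of seat $i$ has $P(0)=a_{t_i}$. Since $a_{t_i}$ is independent of the earlier symbols, the probability is at most $sW/Q\le1/16$.

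4. For some $i$ with $m_i\le\ell$, a non-popular polynomial purchased in the slot of seat $i$ has $P(\lambda)\in\mathrm{Old}(\lambda)$. Since $\lambda$ is uniform given the slot, the probability is at most $s\ell/(16s\ell)=1/16$.

These bounds sum to $3/8$. So with probability at least $5/8$ over the symbols, some panel avoids all four events. At this panel, $|p(S)|\le\ell$.

Suppose that owned providers in seats $i<j$ have the same value. As event 2 fails, the provider in seat $j$ was purchased before phase $t_{j-1}\le t_i$. Phases $t$ and $t_i$ use the same slot for seat $j$ at $(\lambda,\xi)$. As event 1 fails, the common value therefore lies in the set $\mathrm{Old}(\lambda)$ of the slot of seat $i$. As event 3 fails, the provider in seat $i$ is not popular. But then event 4 occurs, a contradiction. So no pair is matched. □

**Theorem 3.** *Let $\mathcal F$ be a perspective whose rules have width at most a constant $c$. If $\gamma_{\mathcal F}$ is bounded, then $\rho_{\mathcal F}(N)=O(\log^2N)$. Otherwise, $\rho_{\mathcal F}(N)\ge\exp(\Omega(\sqrt{\log N}))$ for all large $N$, where the implied constant depends only on $c$.*

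*Proof.* The first case follows from Theorem 1. In the second, for any $L$ there is a mixture with gap greater than $32L$. We may assume that its sets are minimal, and hence of size at most $s=\max(c,2)$.

Apply Lemma 4 with $R=\emptyset$ and the game of Lemma 7. Since $\theta=0$, the set $C$ in part (c) would be empty, and its conclusion would contradict the choice of the mixture. So every algorithm has expected cost at least $LB/2$, whereas $Opt\le B$. The instances have $\exp(O(\log^2L))$ providers and requests. Take the largest $L$ for which this is at most $N$. □

## 7 TWO HAPPINESS PERSPECTIVES

**Rewarding Loyalty.** Partition the roles into companies $E_1,E_2,\dots$, and call a set $A$ happy if $\sum_j|A\cap E_j|^p$ reaches a given target. For $p=1$, this is a submodular cover constraint, so a polylogarithmic ratio is possible (Gupta and Levin, 2020). Any larger exponent rules this out.

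**Corollary 1.** *For every fixed $p>1$, the perspective consisting of all these rules admits no polylogarithmic competitive ratio.*

*Proof.* Take $M=\lceil q^{2p}\rceil$ companies with $q$ roles each, and target $q^p$. Let the mixture choose one whole company uniformly, so that all marginals are $1/M$. Put $\gamma=q^{p-1}/5$.

With probability at least $3/4$, $\mathrm{Sample}(\gamma x)$ has at most $4\gamma q<q^p$ roles. It contains two roles of one company with probability at most $\gamma^2q^2/M\le1/25$. So it is happy with probability less than $1/2$. The gap is therefore polynomial in the number $qM$ of roles, and Theorem 2 applies. □

**Accepting Several Providers.** Return to subsets and requests of at most $k$ elements. The role of a subset is its intersection with the request. Suppose that the offline solution makes a client happy by covering its request with at most $c$ subsets, while the online algorithm may use $c'\ge c$ subsets.

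**Corollary 2.** *Fix $c\ge2$ and $\varepsilon>0$.*

*(a) If $c'\ge\log(4k)/\log\frac c{c-1}$, there is an $O(\log k\log m\log T)$-competitive algorithm.*

*(b) If $c'\le(1-\varepsilon)\log k/\log\frac c{c-1}$ and $k$ is large, every algorithm has ratio $\Omega(\sqrt k)$ on instances with $\exp(O(\log^2k))$ subsets and requests.*

*Proof.* (a) Run Algorithm 1 with the offline rule in the fractional formulation, and test happiness in Step iv with the online rule. The analysis needs only a factor $\gamma$ for which $\mathrm{Sample}(\gamma x)$ satisfies the online rule with probability at least $1/2$, for every mixture of the offline rule.

We may assume that the sets of the mixture have size at most $c$. A draw from $x/c$ then covers each element with probability at least $1/c$. So $c''=\lceil\log(4k)/\log\frac c{c-1}\rceil\le c'$ draws cover the request with probability at least $3/4$. A Poisson variable of mean $8c''$ is at least $c''$ with probability at least $3/4$. Hence $\gamma=8c''/c=O(\log k)$ suffices.

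(b) We use the partition systems of (Lund and Yannakakis, 1994) and (Feige, 1998). Form $k$ independent partitions of $[k]$ into $c$ parts, placing each element in a uniformly random part. Any collection of at most $c'$ parts from different partitions misses each element independently with probability at least $k^{\varepsilon-1}$. It thus covers $[k]$ with probability at most $\exp(-k^\varepsilon)$. There are only $\exp(O(\log^2k))$ such collections. For large $k$, we can therefore fix partitions for which none of these collections covers $[k]$. We can also require all $ck$ parts to be distinct, since this fails with probability $\exp(-\Omega(k))$.

Let $\mu$ choose one partition uniformly, and put $L=\lfloor\sqrt k/(50c)\rfloor$. To satisfy the online rule, $\mathrm{Sample}(32Lx)$ must contain two parts of one partition. This has probability at most $kc^2(32L/k)^2<1/2$.

Apply Lemma 4 with the online rule as $g$, with $R=\emptyset$, and with the game of Lemma 7 for $s=c$. By part (b), the offline cost is at most $B$. By part (c), every online algorithm has expected cost at least $LB/2$. To realize this as a set system known in advance, give each possible request its own $k$ elements. Each subset contains those elements that form its role in that request. □

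## 8 CONCLUDING THOUGHTS

Whether a happiness perspective admits a polylogarithmic competitive ratio is decided by how its rules behave under independent sampling. At this level of precision, neither correlated rounding nor any other online technique improves on the basic recipe.

The characterization has three limits. First, it concerns information and not running time: Algorithm 1 solves a linear program that may be exponentially large. Second, the adversary may assign roles freely in each request. Problems whose requests all refer to one fixed graph may therefore be easier than the perspective that contains them. Third, Theorem 2 determines the exponent of $\log N$ only up to an additive 2.

Beyond the polylogarithmic range, the relation between $\rho_{\mathcal F}$ and $\gamma_{\mathcal F}$ is looser, and smaller separating games would tighten it. In particular, suppose that for every constant $s$ there were $(L,0)$-separating games of size polynomial in $L$. Every perspective of bounded width would then have a ratio that is either $O(\log^2N)$ or polynomial. We do not know whether such games exist.
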